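# A SHORT PROOF OF THE LARGE DEVIATION PRINCIPLE FOR CONVEX M–ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Arcones' large deviation principle for M–estimators which minimize a convex criterion over a convex subset of $\mathbb R^d$. The hypotheses are his: some finite exponential moment, differentiability in an Orlicz norm, a growth condition and an identifiability condition. Both bounds follow from one Chernoff estimate, together with Cramér's lower bound in $\mathbb R^d$. We obtain the principle whenever the proposed rate function is lower semicontinuous. This is necessary, and it is automatic if the compact sets in the growth condition lie in the interior of the parameter set. An example shows that the original statement can fail if they touch the boundary.

*Key words and phrases:* M–estimators, large deviations, convexity, Chernoff bound, Cramér's theorem.

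## 1. Introduction

This paper concerns the large deviation principle (LDP) for the minimizer of a convex empirical criterion. Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $(S,\mathcal S)$. Let $\Theta\subset\mathbb R^d$ be convex, and let $\hat\theta_n$ minimize $\sum_{j=1}^n g(X_j,t)$ over $t\in\Theta$, where $g(x,\cdot)$ is convex. Write $h(x,t)$ for the gradient of $g$ in $t$, in a sense specified below. One expects $\hat\theta_n$ to be near $t$ about as often as $n^{-1}\sum_j h(X_j,t)$ is near $0$. This suggests the rate

$$I(t)=-\inf_{\lambda\in\mathbb R^d}\ln E[\exp(\lambda'h(X_1,t))].\tag{1.1}$$

In dimension one, monotonicity of $h(x,\cdot)$ reduces the problem to the theorem of Chernoff (1952); see Sievers (1978) and Rubin and Rukhin (1983). Compact parameter sets were studied by Borovkov and Mogulskii (1992) and Joutard (2004). Exponential tail bounds for convex M–estimators appear in Niemiro (1992) and Ferger (2023). Jaffe and Santoro (2024) proved LDPs for several kinds of barycenters by exponential tilting.

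The general multivariate result is Theorem 3.1 of Arcones (2006), and his is the only proof of it known to us. It starts from an LDP for the criterion process in $l_\infty(T)$, taken from Arcones (2003). The rate function of that process is represented on the dual of an Orlicz space, by convex duality and weak* compactness. The resulting variational problems are then reduced to (1.1).

Our proof needs no LDP in a function space, no dual space and no identification of rate functions. It rests on one observation. If a point close to $s$ nearly minimizes the criterion, then a difference quotient of the criterion at $s$, in a prescribed direction $\lambda$, is nearly nonnegative. This quotient is a single real sample mean, with summands close to $\lambda'h(X_j,s)$, so Chernoff's bound produces (1.1) directly. We use this estimate for both halves of the LDP.

The only result that we quote from large deviation theory is Cramér's lower bound (Dembo and Zeitouni, 1998, Corollary 6.1.6). If $Y_j$ are i.i.d. in $\mathbb R^d$ and $Ee^{b|Y_1|}<\infty$ for some $b>0$, then for each $\delta>0$,

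$$\liminf_{n\to\infty}n^{-1}\ln\mathbb P\Big\{\Big|n^{-1}\sum_{j=1}^nY_j\Big|<\delta\Big\}\ge\inf_{\lambda\in\mathbb R^d}\ln Ee^{\lambda'Y_1}.\tag{1.2}$$

The original proof also uses Cramér's theorem, and (1.2) is a special case of the result to be proved (Example 1).

Several ingredients are familiar. Covering a compact set by neighborhoods, each controlled by one sample mean, is the method of Wald (1949) and of the usual proof of Cramér's upper bound. Locating the minimizer of a convex function from its values on a boundary is standard; see Niemiro (1992), Hjort and Pollard (1993) and Lemma 5.2 of Arcones (2006). Our Lemma 3.3 combines this with a routine continuation argument. The idea of excluding a second minimizer because it has a strictly larger rate is Arcones'.

Section 2 states the theorem and explains a point about the boundary of $\Theta$ on which the original statement needs a correction. Section 3 contains the proof.

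We use the following notation. A *rate function* is a lower semicontinuous function $I:\mathbb R^d\to[0,\infty]$. It is *good* if the sets $\{I\le M\}$, $M<\infty$, are compact. With $I(A)=\inf_AI$, the LDP with speed $n$ means that

$$\liminf_{n\to\infty} n^{-1}\ln\mathbb P\{\hat\theta_n\in U\}\ge-I(U),\qquad \limsup_{n\to\infty} n^{-1}\ln\mathbb P\{\hat\theta_n\in F\}\le-I(F)$$

for all open $U$ and closed $F$. The interior $A^o$ and the boundary $\partial A$ are taken in $\mathbb R^d$. We write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{j=1}^nf(X_j)$. Let $\mathcal L$ be the space of measurable $f:S\to\mathbb R$ for which the norm

$$\|f\|=\inf\{b>0:Pe^{|f|/b}\le2\}$$

is finite. Note that $P|f|\le\|f\|$. Arcones uses the gauge norm $N_{\Phi_1}$ of $\Phi_1(x)=e^{|x|}-|x|-1$. Since $\frac12e^{|x|}-1\le\Phi_1(x)\le e^{|x|}-1$, we have $N_{\Phi_1}\le\|\cdot\|\le2N_{\Phi_1}$, so the choice of norm does not affect the hypotheses.

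## 2. LDP for convex M–estimators

Let $g:S\times\Theta\to\mathbb R$ be measurable in the first variable and convex in the second, and put $g_t=g(\cdot,t)$. Let $\theta\in\Theta$, and let $K_m$, $m\ge1$, be compact convex sets with $\theta\in K_m\subset\Theta$. The conditions of Arcones' theorem are as follows.

(i) For each $n$, $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ is a random variable which minimizes $t\mapsto P_ng_t$ over $\Theta$.

(ii) $Pg_t\ge Pg_\theta$ for all $t\in\Theta$.

(iii) $g_t\in\mathcal L$ for all $t\in\Theta$.

(iv) $\sup_{t\in\partial K_m}\sigma(t)\to0$ as $m\to\infty$, where $\sigma(t)=\inf_{\lambda\in\mathbb R}Pe^{\lambda(g_t-g_\theta)}$.

(v) Each $t\in\Theta^o$ has a function $h_t:S\to\mathbb R^d$ with $\|g_{t+v}-g_t-v'h_t\|=o(|v|)$ as $v\to0$.

For $s,t\in\Theta^o$, define

$$\rho(t)=\inf_{\lambda\in\mathbb R^d}Pe^{\lambda'h_t},\qquad\rho(s,t)=\inf_{\lambda,\mu\in\mathbb R^d}Pe^{\lambda'h_s+\mu'h_t}.$$

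(vi) If $t\in\Theta^o$ and $\rho(t)>0$, then $\sup_{|s-t|=\epsilon}\rho(s,t)<\rho(t)$ for all sufficiently small $\epsilon>0$.

We follow Arcones' manuscript as revised in November 2004. There the supremum in (iv) is misprinted as being over $t\notin\partial K_m$. His proof, at (5.5), uses the form above.

Put $I(t)=-\ln\rho(t)$ for $t\in\Theta^o$, and $I(t)=\infty$ otherwise.

**THEOREM 2.1.** *Assume (i)–(vi).*

*(a) If $I$ is lower semicontinuous, then $\{\hat\theta_n\}$ satisfies the LDP with speed $n$ and good rate function $I$.*

*(b) $I$ is lower semicontinuous if $t\mapsto g_t$ is continuous from each $K_m$ into $\mathcal L$. By (v), this holds whenever all $K_m$ lie in $\Theta^o$, and in particular whenever $\Theta$ is open.*

A rate function is lower semicontinuous by definition. Hence (a) gives the conclusion of Arcones' theorem in every case in which that conclusion is true. The sets $K_m$ which he suggests lie in $\Theta^o$, so (b) applies to them.

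The original statement has no such proviso. Its proof, however, treats certain convex functions as continuous on all of $\Theta$, which can fail on $\partial\Theta$. Example 2 shows that (i)–(vi) alone do not even imply the upper bound for closed sets. Neither example is used in the proof.

*Example 1.* Let $S=\Theta=\mathbb R^d$ and $g(x,t)=|t|^2/2-t'x$. Suppose that $Ee^{b|X_1|}<\infty$ for some $b>0$, and put $\theta=EX_1$. Then $\hat\theta_n$ is the sample mean and $h_t(x)=t-x$. If $K_m$ is the closed ball of radius $m$ about $\theta$, the choice $\lambda=-b/m$ gives $\sigma\le e^{-bm/2}Ee^{b|X_1-\theta|}$ on $\partial K_m$. Also $\rho(s,t)=0$ for $s\ne t$, since $h_s-h_t=s-t$. So (i)–(vi) hold, and Theorem 2.1 becomes Cramér's theorem.

*Example 2.* Let $d=2$ and $p=(1,0)'$, and let $K_m=\Theta$ be the closed disc with center $-p$ and radius $2$. Every point of the closed unit disc other than $p$ lies in $\Theta^o$. Let $P$ be the standard exponential law on $(0,\infty)$, and let $z(x)$ be the point of the unit circle with argument $1/(1+x)$. Define

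$$g^0(x,t)=x|t-z(x)|+|t|^2/2,\qquad g(x,t)=g^0(x,t)+2x\,\mathbf 1\{t\in\partial\Theta\}.$$

The function $g(x,\cdot)$ is convex, because all points of $\partial\Theta$ are extreme. For $t\ne z(x)$, the gradient of $g^0(x,\cdot)$ is $h_t(x)=t+x(t-z(x))/|t-z(x)|$, and

$$t'h_t(x)\ge1\quad\text{if }|t|\ge1.\tag{2.1}$$

Since $z(X_1)$ has no atoms, (2.1) shows that the unique minimizer $\theta$ of $Pg^0_t$ over $\mathbb R^2$ has $|\theta|<1$. It also shows that the unique minimizer $\hat\theta_n$ of $P_ng^0_t$ lies in the open unit disc or is one of the $z(X_j)$. These points belong to $\Theta^o$, so they remain minimizers when $g^0$ is replaced by $g$. Thus (i) and (ii) hold, and (iii) is clear.

For $t\in\partial\Theta$ we have $g(x,t)\ge2x+1/2>g(x,\theta)$. Hence $\sigma(t)=0$, which gives (iv). For $t\in\Theta^o$ and small $v$,

$$R_v(x):=|v|^{-1}\big|g_{t+v}(x)-g_t(x)-v'h_t(x)\big|\le|v|/2+x\min\{2,\ |v|/|t-z(x)|\}.$$

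So $R_v\to0$ a.s. Fix $b>0$. Since $z(x)\to p\ne t$ as $x\to\infty$, we have $R_v(x)/b\le\text{const}+x/2$ for all small $v$. By dominated convergence $Pe^{R_v/b}\to1$, which gives (v). Finally, $(s-t)'(h_s-h_t)\ge|s-t|^2$ a.s., so $\rho(s,t)=0$ for $s\ne t$ and (vi) holds.

Let $F$ be the unit circle. By (2.1) and $p\in\partial\Theta$, we have $I(F)=\infty$. But if $X_1>n+X_2+\dots+X_n$, then $0$ is a subgradient of $t\mapsto P_ng_t^0$ at $z(X_1)$, so $\hat\theta_n=z(X_1)\in F$. Therefore $\mathbb P\{\hat\theta_n\in F\}\ge e^{-n}2^{-(n-1)}$, and the upper bound fails.

## 3. Proofs

Conditions (i)–(vi) are assumed throughout. Recall that a finite convex function on $\Theta$ is continuous on $\Theta^o$.

Let $t\in\Theta^o$. By (iii) and (v), the coordinates of $h_t$ belong to $\mathcal L$, and hence so does $|h_t|$. Moreover, outside a $P$–null set depending only on $t$,

$$g_u\ge g_t+(u-t)'h_t\quad\text{for all }u\in\Theta^o.\tag{3.1}$$

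Indeed, $g_u-g_t\ge r^{-1}(g_{t+r(u-t)}-g_t)$ for $0<r\le1$, and the right side tends to $(u-t)'h_t$ in $L_1(P)$ as $r\to0$. This proves (3.1) for a countable dense set of $u$, and continuity gives the rest.

Let $\mathcal Q_n=\{(1-a)P+aP_n:0\le a\le1\}$ be the segment joining $P$ to $P_n$. The first lemma is a Chernoff bound which tolerates a small perturbation.

**LEMMA 3.1.** *Let $f,k\in\mathcal L$ and $c>Pe^f+2\|k-f\|$. Then $Pe^{\alpha k}\le c$ for some $\alpha>0$, and*

$$\mathbb P\{Qk\ge0\text{ for some }Q\in\mathcal Q_n\}\le c^n.$$

PROOF. Choose $b>\|k-f\|$ with $Pe^f+2b\le c$, and put $\alpha=1/(1+b)$. By convexity of the exponential,

$$Pe^{\alpha k}\le\frac1{1+b}Pe^f+\frac b{1+b}Pe^{(k-f)/b}\le c.$$

For the second claim we may assume $c<1$. Then $Pk<0$ by Jensen's inequality, so $Qk\ge0$ forces $P_nk\ge0$. By Markov's inequality, this has probability at most $(Pe^{\alpha k})^n\le c^n$. □

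The next lemma is the main estimate. We will take $y=0$ for the upper bound and $y=h_t$ for the lower bound.

**LEMMA 3.2.** *Let $C\subset\Theta^o$ be compact, let $y:S\to\mathbb R^d$ have coordinates in $\mathcal L$, and suppose that*

$$\inf_{\lambda,\mu\in\mathbb R^d}Pe^{\lambda'h_s+\mu'y}<c\quad\text{for each }s\in C.$$

*Then there are $\delta>0$, $N<\infty$ and an open set $U$, with $C\subset U\subset\Theta^o$, such that the following holds for every $n$. Outside an event of probability at most $Nc^n$, no pair $(u,Q)\in U\times\mathcal Q_n$ satisfies*

$$|Qy|\le\delta\quad\text{and}\quad Qg_u\le Qg_v+\delta\ \text{ for all }v\in\Theta^o\text{ with }|v-u|\le1.\tag{3.2}$$

PROOF. Fix $s\in C$, and choose $f=\lambda'h_s+\mu'y$ with $Pe^f<c$. For small $r>0$, put

$$k=r^{-1}(g_{s+r\lambda}-g_s)+\mu'y+r(|h_s|+1+|\mu|).$$

By (v), $\|k-f\|\to0$ as $r\to0$. Fix $r=r_s$ so small that $Pe^f+2\|k-f\|<c$ and $r^2+r|\lambda|<\min\{1,\operatorname{dist}(s,\Theta^c)\}$.

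Suppose that $|u-s|<r^2$ and that $(u,Q)$ satisfies (3.2) with some $\delta\le r^2$. Taking $v=s+r\lambda$, and then using (3.1) at $s$, we get

$$Qg_{s+r\lambda}\ge Qg_u-r^2\ge Qg_s-r^2(Q|h_s|+1).$$

This holds outside a null event which does not depend on $(u,Q)$. Since also $\mu'Qy\ge-r|\mu|$, it follows that $Qk\ge0$. By Lemma 3.1, such a pair can exist only on an event of probability at most $c^n$.

Now cover $C$ by finitely many of the balls $\{u:|u-s|<r_s^2\}$. Let $N$ be their number, $U$ their union and $\delta$ their smallest radius. □

The last lemma is deterministic. It says that, as the measure moves from $P$ to $P_n$, the minimizer cannot leave a compact set without meeting its boundary.

**LEMMA 3.3.** *Let $K\subset\Theta^o$ be compact, with $\theta\in K$ and $\hat\theta_n\notin K$. Then, for some $Q\in\mathcal Q_n$, a point of $\partial K$ minimizes $u\mapsto Qg_u$ over $\Theta$.*

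PROOF. The function $\phi_a(u)=(1-a)Pg_u+aP_ng_u$ is jointly continuous on $[0,1]\times K$. So the pairs $(a,u)\in[0,1]\times K$ for which $u$ minimizes $\phi_a$ over $\Theta$ form a compact set. By (ii), this set contains $(0,\theta)$. Take a pair $(a,u)$ in it with $a$ maximal.

Suppose that no point of $\partial K$ minimizes $\phi_a$. Then $\phi_b(u)<\min_{\partial K}\phi_b$ for $b=a$, and hence for all $b\in[0,1]$ near $a$. The segment from $u$ to any $v\in\Theta\setminus K$ meets $\partial K$, so convexity gives $\phi_b(v)>\phi_b(u)$. Thus $\phi_b$ attains its minimum over $\Theta$, and does so only in $K$. If $a<1$, this contradicts the maximality of $a$. If $a=1$, it contradicts $\hat\theta_n\notin K$. □

PROOF OF THEOREM 2.1. *Lower bound.* It suffices to show, for $t\in\Theta^o$ with $\rho(t)>0$ and all small $\epsilon\in(0,1)$, that

$$\liminf_{n\to\infty}n^{-1}\ln\mathbb P\{|\hat\theta_n-t|<\epsilon\}\ge\ln\rho(t).\tag{3.3}$$

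By (vi), Lemma 3.2 applies to $C=\{s:|s-t|=\epsilon\}$ and $y=h_t$, with some $0<c<\rho(t)$. Let $\delta$ and $N$ be as in that lemma.

Suppose that $|P_nh_t|<\delta/2$ and $|\hat\theta_n-t|\ge\epsilon$. Let $u$ be the point of $C$ on the segment from $t$ to $\hat\theta_n$. By convexity and (3.1), almost surely,

$$P_ng_u\le P_ng_t\le P_ng_v+\delta\quad\text{for all }v\in\Theta^o\text{ with }|v-t|\le2.$$

So $(u,P_n)$ satisfies (3.2). Consequently,

$$\mathbb P\{|\hat\theta_n-t|<\epsilon\}\ge\mathbb P\{|P_nh_t|<\delta/2\}-Nc^n.$$

Since $c<\rho(t)$, (3.3) follows from (1.2).

*Level sets.* Given $0\le M<\infty$, use (iv) to choose $m$ with $\sigma<e^{-M}$ on $\partial K_m$. Since $\sigma(\theta)=1$, we have $\theta\in K_m^o\subset\Theta^o$. We claim that

$$\rho(t)\le\sigma(s)\quad\text{if }t\in\Theta^o\text{ and }s=\theta+b(t-\theta),\ 0\le b\le1.\tag{3.4}$$

By convexity and (3.1), $g_s-g_\theta\le b(g_t-g_\theta)\le b(t-\theta)'h_t$ a.s. Hence $Pe^{\lambda(g_s-g_\theta)}\ge\rho(t)$ for $\lambda\le0$. For $\lambda>0$, Jensen's inequality and (ii) give $Pe^{\lambda(g_s-g_\theta)}\ge1\ge\rho(t)$. This proves (3.4).

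The segment from $\theta$ to any $t\in\Theta^o\setminus K_m$ meets $\partial K_m$. So (3.4) gives

$$\{I\le M\}\subset K_m.\tag{3.5}$$

*Upper bound.* Assume that $I$ is lower semicontinuous. By (3.5), its level sets are compact subsets of $\Theta^o$. Let $F$ be closed, let $M\in[0,I(F)]$ be finite, and let $c>e^{-M}$. Choose a compact set $K\subset\Theta^o$ whose interior contains $\theta$ and $\{I\le M\}$. Then $\rho<c$ on the compact set

$$C=(F\cap K)\cup\partial K.$$

If $\hat\theta_n\in F$, then some point of $C$ minimizes $u\mapsto Qg_u$ over $\Theta$ for some $Q\in\mathcal Q_n$. This is clear if $\hat\theta_n\in K$, and it is Lemma 3.3 otherwise. Hence Lemma 3.2, with $y=0$, gives

$$\mathbb P\{\hat\theta_n\in F\}\le Nc^n\quad\text{for all }n.$$

So $\limsup_n n^{-1}\ln\mathbb P\{\hat\theta_n\in F\}\le\ln c$. Letting $c\downarrow e^{-M}$ and $M\uparrow I(F)$ completes the proof of (a).

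*Part (b).* Let $t_j\to t$ with $I(t_j)\le M$, and take $m$ as in (3.5). Then $t_j,t\in K_m$. For each $\lambda\in\mathbb R$, (3.4) and the first claim of Lemma 3.1 give

$$e^{-M}\le\rho(t_j)\le\sigma(t_j)\le Pe^{\lambda(g_t-g_\theta)}+2|\lambda|\,\|g_{t_j}-g_t\|.$$

The last term tends to $0$, so $\sigma(t)\ge e^{-M}$. Hence $t\notin\partial K_m$, and therefore $t\in\Theta^o$.

For $c>\rho(t)$, Lemma 3.2 with $C=\{t\}$ and $y=0$ gives an open set $U\ni t$ with $\mathbb P\{\hat\theta_n\in U\}\le Nc^n$. The lower bound, which did not use semicontinuity, now gives $\rho\le c$ on $U$. Since $t_j\in U$ for large $j$, we get $e^{-M}\le c$. Letting $c\downarrow\rho(t)$ shows that $I(t)\le M$. □
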